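# The Exact Value of Nonlinear Depth in Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

GCNII was built on the premise that a deep nonlinear graph network can do more than a shallow one with long-range linear propagation. We prove this premise on the contextual stochastic block model of large degree, and we determine exactly what each nonlinear layer is worth. We consider networks that alternate $k$ times between a nonlinear map and linear propagation of any fixed order and width. Their best accuracy is a number $a_k$ given by an explicit matrix recursion. The upper bound allows discontinuous maps that act on all nodes at once, and parameters trained on the test graph. In the symmetric model with Gaussian features, $a_1<a_2<\cdots$, so no bounded nonlinear depth is optimal. For every $k$ there is a model in which $a_k$ is close to $0$ and the limit $a_\infty$ is close to $1$. A deep ReLU GCNII with arbitrarily small weight matrices approaches $a_\infty$.

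## 1. Introduction

A graph convolutional network (GCN) alternates neighborhood averaging with a nonlinear map (Kipf & Welling, 2017). There are two ways to extend its range. SGC (Wu et al., 2019) and APPNP (Klicpera et al., 2019) add linear propagation steps. GCNII (Chen et al., 2020) adds nonlinear layers, stabilized by an initial residual and an identity mapping.

Chen et al. ask whether depth is a resource for graph networks, and argue that the first kind of model stays shallow however far it propagates. Their theorem on GCNII concerns linear polynomial filters, so it cannot separate the two kinds. They leave the analysis with ReLU open. A separation must rule out every filter and every width, and it should hold for the average accuracy on typical graphs.

We give such a separation, with an exact formula, on the contextual stochastic block model (CSBM). Call a nonlinear map followed by any amount of linear propagation a *stage*. SGC and APPNP have one stage. We show the following.

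- The best accuracy with $k$ stages is an explicit number $a_k$, for any number of classes and any sub-Gaussian features (Theorem 1).
- In the symmetric model with Gaussian features, every stage strictly helps. With two classes, the remaining gap shrinks at a rate set by how unevenly confidence is spread over the nodes (Corollary 1).
- At distance $\eta$ above a critical feature strength, $\Omega(\eta^{-1/2})$ stages are needed to exceed accuracy $\varepsilon$, although accuracy $1-\varepsilon$ is attainable (Corollary 2).
- Deep ReLU GCNII approaches $a_\infty=\lim a_k$, even when its weight matrices are arbitrarily small (Theorem 2).

The closest earlier result is that of Dudeja, Liu and Ma (2024). For a rank-one signal in rotationally invariant noise, they find the best algorithm that applies one matrix function and one entrywise nonlinearity per iteration. Our recursion is a matrix analogue of theirs. Our upper bound holds on graphs, at every fixed width, for arbitrary global nonlinear maps, and after training. The tool that makes this possible is a comparison of densities: an event that is exponentially unlikely for adaptive products with a Gaussian matrix remains so for a typical graph (Proposition 1).

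## 2. Preliminaries

**Notations.** A graph on $n$ nodes has adjacency matrix $A$ and degree matrix $D$. Put
$$\tilde P=(D+I)^{-1/2}(A+I)(D+I)^{-1/2},\qquad J=\mathbf 1\mathbf 1^\top/n .$$
On $\mathbb R^n$ we use the normalized inner product $\langle u,v\rangle=u^\top v/n$ and its norm $\|u\|$. For a matrix with $n$ rows, $\|U\|^2$ is the sum of the squared norms of its columns. We write $|\cdot|$ for the ordinary Euclidean norm, $\preceq$ for the semidefinite order and $\sigma$ for ReLU. "With high probability" means with probability tending to one as $n\to\infty$.

**APPNP.** A decoupled model computes $\sum_{t\le K}\theta_t\tilde P^tf(X)$ from the feature matrix $X$ and applies a classifier. SGC and APPNP are particular choices of the coefficients.

**GCNII.** With a node-wise input layer $H^{(0)}$, the layers are
$$H^{(\ell+1)}=\sigma\Big(\big((1-\alpha)\tilde PH^{(\ell)}+\alpha H^{(0)}\big)\big((1-\beta_\ell)I+\beta_\ell W^{(\ell)}\big)\Big).\tag{1}$$
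A linear classifier follows the last layer.

**CSBM.** We use the model of Deshpande et al. (2018) with features of fixed dimension. The pairs $(y_i,x_i)$ are i.i.d. The label $y_i\in\{1,\dots,q\}$ has law $\pi$, and the feature vector $x_i$ is sub-Gaussian. Their joint law is otherwise arbitrary. Given these pairs, edges appear independently with probabilities
$$\frac dn\Big(1+\frac{B_{y_iy_j}}{\sqrt d}\Big).$$
Here $B$ is a fixed symmetric matrix with $B\pi=0$, so all classes have the same expected degree. We assume $d/\log n\to\infty$ and $d/n\to0$. At this scaling the graph is informative without making the task trivial.

The *accuracy* of a prediction is the fraction of nodes labeled correctly. Let $e_y\in\mathbb R^q$ be the one-hot label, $C$ its covariance matrix, and $Y$ the matrix with rows $e_{y_i}^\top$.

**Gaussian observations.** For one node, consider an observation $Le_y+g$, where $L$ is a fixed matrix and $g$ is an independent standard Gaussian vector. Its information about $y$ depends only on its *strength* $\Gamma=L^\top L$. Strengths of independent observations add. Given $x$ and an observation of strength $\Gamma$, let $\operatorname{acc}(\Gamma)$ be the Bayes accuracy and $E(\Gamma)$ the expected posterior covariance of $e_y$. Both are continuous, and $\operatorname{acc}$ is nondecreasing.

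## 3. Staged Network Model

We separate the mean from the informative part of the propagation matrix:
$$\tilde P=J+S/\sqrt d,\qquad S=\sqrt d\,(\tilde P-J).$$
With high probability $S$ has bounded operator norm.

**Definition.** A *$k$-stage network of size $w$ and precision $\tau$* computes $kw$ products
$$r_t=Su_t+\tau\xi_t,$$
in $k$ stages of $w$ products each. The $\xi_t\in\mathbb R^n$ are independent standard Gaussian vectors.

1. At the start of each stage it computes a *state* in $\mathbb R^{n\times w}$, as an arbitrary measurable function of $X$ and all earlier products.
2. Each $u_t$ is a linear combination of $\mathbf 1$, the columns of the states so far, and $r_1,\dots,r_{t-1}$. The coefficients are arbitrary measurable functions of $X$ and these products.
3. With $\chi_t(i)=1+|x_i|+\sum_{s<t}|r_s(i)|$, every entry satisfies $|u_t(i)|\le w(\chi_t(i)+\|\chi_t\|)$.

The prediction is an arbitrary measurable function of $X$ and all the products.

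**What the model covers.** Every filter of order $K$ in $\tilde P$, applied to a vector $h$, is a linear combination of the vectors $S^th$ and $S^t\mathbf 1$ with $t\le K$. So one stage covers any bank of such filters, between an encoder and a decoder. A spectral network with $k$ convolutional layers has $k$ stages, whatever its filter orders and skip connections. The maps between stages may include normalization across nodes and global attention. They see the graph only through the products.

**Precision.** Condition 3 bounds the scale of the vectors, and $\tau$ is the error relative to that scale. It may be any positive constant. Some such limit is necessary, because one exact product with a generic vector determines the whole graph.

## 4. Depth Analysis

### 4.1. Analysis of staged networks

Suppose a random vector has second-moment matrix $E$ and is observed in Gaussian noise with strength $\Delta$. Its best linear estimate has error matrix
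$$R(E,\Delta)=(I+E\Delta)^{-1}E .$$
For $0\preceq\Gamma\preceq\Gamma'$ define
$$\Psi(\Gamma,\Gamma')=B\Big(C-R\big(E(\Gamma),\,\Gamma'-\Gamma\big)\Big)B.\tag{2}$$

To interpret (2), take independent observations of strengths $\Gamma$ and $\Gamma'-\Gamma$. Estimate $e_y$ by an *arbitrary* function of $x$ and the first, plus a *linear* function of the second. The least error matrix is $R(E(\Gamma),\Gamma'-\Gamma)$. Indeed, one takes the posterior mean given $x$ and the first observation, and then estimates its error linearly.

The class of estimates grows if we add an observation, or move one from the linear part to the arbitrary part. Hence **$\Psi$ is nondecreasing in each argument**. It is also continuous and lies between $0$ and $BCB$.

Set $\Gamma_0=0$. Let $\Gamma_{k+1}$ be the limit of the iterates of $\Psi(\Gamma_k,\cdot)$ started at $\Gamma_k$, so that
$$\Gamma_{k+1}=\Psi(\Gamma_k,\Gamma_{k+1}).\tag{3}$$
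These iterates increase, because $\Psi(0,0)\succeq0$ and $\Psi(\Gamma_k,\Gamma_k)\succeq\Psi(\Gamma_{k-1},\Gamma_k)=\Gamma_k$. Define
$$a_k=\operatorname{acc}(\Gamma_k),\qquad a_\infty=\lim_k a_k .$$

**Theorem 1.** *Fix a CSBM, $k\ge1$ and $\varepsilon>0$.*

*1) For every $w$ and every $\tau>0$ there is $c>0$ with the following property. In any family of at most $e^{cn}$ networks with $k$ stages, size $w$ and precision $\tau$, with high probability every member has accuracy at most $a_k+\varepsilon$.*

*2) There is a $k$-stage network of fixed size that has accuracy at least $a_k-\varepsilon$ with high probability, for every sufficiently small $\tau\ge0$. Its maps are node-wise, Lipschitz and independent of $n$.*

All proofs are in the appendix. The bound does not depend on $w$, so neither width nor filter order can replace a stage. Part 1 also covers any architecture whose parameters fit in $cn$ bits, however they are trained. The training procedure may see the whole graph and all the labels.

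By monotonicity and continuity, $\Gamma_k$ increases to the least solution of $\Gamma=\Psi(\Gamma,\Gamma)$. This is the usual state evolution equation of belief propagation at large degree.

**The value of one stage.** In the *symmetric model*, $\pi$ is uniform and
$$B=\pm\sqrt\kappa\,(qI-\mathbf 1\mathbf 1^\top),\qquad x=\sqrt\mu\,e_y+g,\qquad\kappa,\mu>0 .$$
The sign gives homophily or heterophily, and $\kappa=1$ is the Kesten–Stigum threshold. Let $p$ be the posterior vector given $\sqrt s\,e_y+g$. Put
$$\operatorname{mmse}(s)=\tfrac q{q-1}\,\mathbb E\big[1-|p|^2\big],\qquad a(s)=\Pr\big(\sqrt s+g_1>\max_{j\ge2}g_j\big).$$
All matrices in (3) are now multiples of $I-\mathbf 1\mathbf 1^\top/q$. We get $a_k=a(s_k)$, where $s_0=\mu$ and $s_{k+1}$ is the least solution in $[s_k,\infty)$ of
$$s_{k+1}=\mu+\kappa q\left(1-\Big(\frac1{\operatorname{mmse}(s_k)}+\frac{s_{k+1}-s_k}q\Big)^{-1}\right).\tag{4}$$

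**Corollary 1.** *In every symmetric model, $a_k<a_{k+1}$ for all $k$. If $q=2$, let $V$ be the posterior variance of the $\pm1$ label at strength $s_\infty=\lim s_k$. Then*
$$\lim_{k\to\infty}\frac{a_\infty-a_{k+1}}{a_\infty-a_k}=\frac{\kappa\operatorname{Var}(V)}{1-\kappa(\mathbb EV)^2}>0 .$$

So with two classes, $\Omega(\log(1/\varepsilon))$ stages are needed to come within $\varepsilon$ of $a_\infty$. The numerator shows why. A linear filter gives new evidence the same weight at every node, whereas the correct weight depends on how uncertain the node still is.

**Large gaps.** With many classes, the difference between shallow and deep networks can be almost total.

**Corollary 2.** *Fix $\kappa\in(0,1)$ and $\varepsilon\in(0,1/2)$. For every large $q$ there are $\mu_c,c>0$ such that, for all small $\eta>0$, the symmetric model with $\mu=\mu_c+\eta$ satisfies*
$$a_\infty\ge1-\varepsilon,\qquad a_k\le\varepsilon\quad\text{for all }k\le c\,\eta^{-1/2}.$$

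### 4.2. Analysis of GCNII

**Theorem 2.** *Fix a CSBM, $\alpha\in(0,1)$, any sequence $\beta_\ell\in(0,1)$, and $\delta,\varepsilon>0$. There is a ReLU GCNII with $\|W^{(\ell)}\|_{\rm op}\le\delta$ for all $\ell$ whose accuracy is at least $a_\infty-\varepsilon$ with high probability. Its depth and width do not depend on $n$, and its weights depend on $n$ only through $d$.*

**Identity mapping and nonlinearity.** If $H^{(0)}\ge0$ and every $W^{(\ell)}$ is zero, then (1) is a linear filter and has one stage. In the models of Corollary 2, arbitrarily small weights therefore raise the attainable accuracy from about $\varepsilon$ to about $1-\varepsilon$. The small weights produce small activations, which do not change the predicted class.

## 5. Other Related Work

Chen, Chen and Bruna (2021) separate graph networks from decoupled models in worst-case expressive power. On the CSBM, Wei et al. (2022) measure the benefit of nonlinear aggregation over one hop. Baranwal (2026) studies how the error of a linearized message-passing classifier depends on its radius in sparse graphs. For the root of a broadcast tree, Moitra, Mossel and Sandon (2020) prove $\mathbf{NC}^1$-hardness for one channel, and Huang and Mossel (2025) prove lower bounds for polynomials. These works do not determine the best accuracy at a given nonlinear depth with free propagation.

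Celentano, Montanari and Wu (2020) and Montanari and Wu (2024) show that approximate message passing is optimal among Lipschitz first-order methods with a given number of products. Alternating a full linear estimate with a nonlinear one is the idea of orthogonal and vector approximate message passing (Ma & Ping, 2017; Rangan et al., 2019). Dudeja et al. (2024) build on it.

Our analysis of the Gaussian model uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Simchowitz et al. (2018) apply such conditioning to adaptive queries. Universality is known for polynomial and Lipschitz iterations (Bayati et al., 2015; Wang et al., 2024), and our Lemma 4 is of that known type. Proposition 1 needs no regularity of the maps. The jump in the accuracy of belief propagation that Corollary 2 exploits was described for semi-supervised clustering by Zhang et al. (2014).

## 6. Conclusion

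On the CSBM, the best accuracy of a graph network is an explicit function of its number of nonlinear stages, and deep ReLU GCNII approaches the limit of that function. Our results assume that the degree grows faster than $\log n$ and that the size of the network is fixed. Bounded degrees and growing widths are not covered. Theorem 2 shows that good weights exist, and does not show that gradient descent finds them.

## A. Proofs

### A.1. Setup

Fix $k$, $w$ and $\tau>0$. Put $T=kw$, and fix one network for each $n$. Let
$$\bar A=(A-dJ)/\sqrt d,\qquad\Lambda=I-J/2 .$$

**Lemma 1.** *There is an event $\mathcal G$ of high probability on which all degrees are at most $2d$, $\|\bar A\|_{\rm op}=O(1)$, and $\|S-\Lambda\bar A\Lambda\|_{\rm op}=o(1)$.*

*Proof.* Given the labels, $\mathbb E\bar A=YBY^\top/n$ up to diagonal entries of size $O(\sqrt d/n)$. For independent edges of probability $O(d/n)$ with $d\ge\log n$, we have $\|A-\mathbb EA\|_{\rm op}=O(\sqrt d)$ with high probability (Lei & Rinaldo, 2015, Theorem 5.2). This bounds $\bar A$.

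By Chernoff's bound all degrees are $(1+o(1))d$. So $Q=\sqrt d\,(D+I)^{-1/2}$ satisfies
$$\|Q-I\|_{\rm op}=o(1),\qquad\big\|Q\mathbf 1-\mathbf 1+\bar A\mathbf 1/(2\sqrt d)\big\|=o(d^{-1/2}).$$
Substituting into $\tilde P=Q(J+\bar A/\sqrt d+I/d)Q$ gives $S=\bar A-\frac12(J\bar A+\bar AJ)+o(1)$ in operator norm. Finally, $J\bar AJ=\langle\mathbf 1,\bar A\mathbf 1\rangle J$, and $\langle\mathbf 1,\bar A\mathbf 1\rangle\to\pi^\top B\pi=0$ in probability. ∎

In the *Gaussian model* we run the same network with $\Lambda A^\circ\Lambda$ in place of $S$, where
$$A^\circ=YBY^\top/n+N .$$
The symmetric matrix $N$ has independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. We use the standard bound $\Pr(\|N\|_{\rm op}>2+t)\le2e^{-nt^2/4}$.

A sequence of events $\mathcal E$ is *negligible* in the Gaussian model if $\Pr(\mathcal E)\le e^{-cn}$ for some $c>0$ and all large $n$. In the graph model we require this of $\mathcal E\cap\mathcal G$. By condition 3 and induction, all $\|u_t\|$ and $\|r_t\|$ are bounded by a constant outside a negligible event.

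We will twice use the following change of measure. Suppose two laws start from the same initial data and generate vectors sequentially. Their conditional laws are Gaussian with covariance $\tau^2I$ and with means $\nu_t$ and $\nu_t'$ that depend on the past. If $\sum_t\|\nu_t-\nu_t'\|^2\le\rho^2$ on an event $\mathcal E$, then
$$\Pr(\mathcal E)\le e^{n\rho^2/(2\tau^2)}\,{\Pr}'(\mathcal E)^{1/2}.\tag{5}$$
Indeed, the squared likelihood ratio equals $\exp(n\sum_t\|\nu_t-\nu'_t\|^2/\tau^2)$ times the likelihood ratio of the doubled shift. The latter has mean one under $\Pr'$. Now apply Cauchy–Schwarz.

### A.2. From the graph to the Gaussian model

**Proposition 1.** *An event determined by $Y$, $X$ and $r_1,\dots,r_T$ that is negligible in the Gaussian model is negligible in the graph model.*

Let $[u]_M$ denote $u$ with its entries clipped to $[-M,M]$. Call a random vector $u$ *flat* if for every $\eta>0$ there is $M$ such that $\{\|u-[u]_M\|>\eta\}$ is negligible.

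Write $u_I$ for $u$ with its entries outside $I$ set to zero. If $\|u\|$ is bounded outside a negligible event, flatness is equivalent to the following property. For every $\eta>0$ there is $\gamma>0$ such that, outside a negligible event, $\|u_I\|\le\eta$ for all $|I|\le\gamma n$. One direction follows from $\|u_I\|\le M\sqrt\gamma+\|u-[u]_M\|$. For the other, take $I=\{i:|u(i)|>M\}$.

**Lemma 2.** *In the graph model, all $u_t$ and $r_t$ are flat.*

*Proof.* Vectors with i.i.d. sub-Gaussian entries are flat. Flatness is preserved by sums, bounded multiples, entrywise domination, multiplication by $\Lambda$, and perturbations of norm $o(1)$. Put $\bar u_s=\Lambda u_s$. By induction, condition 3 and Lemma 1, it suffices to prove that $\bar A\bar u_t$ is flat, given that $\bar u_s$ for $s\le t$ and $\bar A\bar u_s$ for $s<t$ are flat.

Fix $\eta>0$. Choose $M$ with $\|\bar u_t-[\bar u_t]_M\|\le\eta$ outside a negligible event. For a fixed set $I$ with $|I|\le\gamma n$, define
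$$u'=([\bar u_t]_M)_{I^c},\qquad\mathcal E_I=\{\|(\bar Au')_I\|>\eta\}.$$
Let $\bar A^I$ be $\bar A$ with the rows and columns in $I$ set to zero. Let $\Pr^I$ be the law obtained by running the network with $\Lambda\bar A^I\Lambda$ in place of $S$.

Under $\Pr^I$, condition on the labels, the features, the noise and the edges with no endpoint in $I$. This fixes $u'$. The entries $(\bar Au')(i)$, $i\in I$, are then independent. Each has mean $O(M)$ and variance $O(M^2)$, and is a sum of independent terms of size at most $M/\sqrt d$. If $i$ has at most $2d$ neighbors outside $I$, the entry has size at most $3M\sqrt d$. In this range Bernstein's inequality gives a Gaussian tail. Hence, for some $c=c(M)>0$,
$$\mathbb E\Big[e^{c(\bar Au')(i)^2};\ i\text{ has at most }2d\text{ neighbors outside }I\Big]\le2 .$$
Markov's inequality gives $\Pr^I(\mathcal E_I\cap\mathcal G)\le2^{\gamma n}e^{-c\eta^2n}$.

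Let $\mathcal F$ be the event that the $\|u_s\|$ obey their constant bound and that $\|(\bar u_s)_I\|,\|(\bar A\bar u_s)_I\|\le\rho$ for all $s<t$ and all $|I|\le\gamma n$. Its complement is negligible if $\gamma$ is small in terms of $\rho$. On $\mathcal F\cap\mathcal G$ we have $\|(S-\Lambda\bar A^I\Lambda)u_s\|=O(\rho)$ for $s<t$. So (5) gives
$$\Pr(\mathcal E_I\cap\mathcal F\cap\mathcal G)\le e^{O(\rho^2n)}\,2^{\gamma n/2}\,e^{-c\eta^2n/2}.$$
Choose $\rho$ small and then $\gamma$ small. The sum over all $|I|\le\gamma n$ is exponentially small. Outside a negligible event, therefore, every such $I$ satisfies
$$\|(\bar A\bar u_t)_I\|\le\eta+\|\bar A\|_{\rm op}(\eta+M\sqrt\gamma).$$
The right side can be made arbitrarily small. ∎

Next we compare densities for fixed vectors. Given the labels and a deterministic $U\in\mathbb R^{n\times T}$, let $p_U$ be the density of $\Lambda\bar A\Lambda U+\tau\Xi$, where $\Xi$ is standard Gaussian. Define $p_U^\circ$ in the same way with $A^\circ$.

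**Lemma 3.** *For fixed $M$, we have $p_U(r)\le e^{o(n)}p^\circ_U(r)$, uniformly over the labels and over $U,r\in[-M,M]^{n\times T}$.*

*Proof.* Multiply both random matrices by $\Lambda^{-1}=I+J$. This does not change the ratio of the densities. Put
$$V=\Lambda U,\qquad G=V^\top V/n,\qquad\bar r=\Lambda^{-1}r-YBY^\top V/n .$$
All three have bounded entries. Write $\theta\cdot\theta'$ for the unnormalized entrywise inner product and $\theta_i$ for row $i$. Put $\phi_{ij}(\theta)=\theta_i\cdot V_j+\theta_j\cdot V_i$.

In the Gaussian model the covariance operator is
$$\mathcal K\theta=\theta(G+\tau^2I)+V\theta^\top V/n+3\tau^2J\theta .$$
Its spectrum lies in $[\tau^2,O(1)]$, and its last two terms have rank at most $T^2+T$. By interlacing, the Gaussian density equals
$$e^{O(1)}(2\pi)^{-nT/2}\det(G+\tau^2I)^{-n/2}\exp\big(-\tfrac12\bar r\cdot\mathcal K^{-1}\bar r\big).\tag{6}$$

*Tilting.* Let $\theta=\mathcal K^{-1}\bar r$. Then $\|\theta\|=O(1)$, so the last two terms of $\mathcal K\theta$ have bounded entries. Hence $\theta$ has bounded entries.

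Let $Z=(\bar A-YBY^\top/n)V+\tau\Lambda^{-1}\Xi$. The coefficient of $A_{ij}$ in $\theta\cdot Z$ is $\phi_{ij}(\theta)/\sqrt d=O(d^{-1/2})$. Expanding the Bernoulli moment generating functions gives
$$\log\mathbb Ee^{\theta\cdot Z}=\tfrac12\theta\cdot\mathcal K\theta+o(n).$$
Tilt the law by $e^{\theta\cdot Z}$. The density of $Z$ at $\bar r$ is then $\exp(-\frac12\bar r\cdot\mathcal K^{-1}\bar r+o(n))$ times its tilted density there.

Under the tilt, the edges are independent with probabilities $(1+o(1))d/n$, and the noise keeps its covariance. We have $|1-p+pe^{\mathrm is}|\le e^{-p(1-p)(1-\cos s)}$. By Fourier inversion, the tilted density is at most
$$(2\pi)^{-nT}\int\exp\Big(-\frac{\tau^2}2\,\omega\cdot\omega-(1-o(1))\frac dn\sum_{i<j}\Big(1-\cos\frac{\phi_{ij}(\omega)}{\sqrt d}\Big)\Big)\,d\omega.\tag{7}$$

*The integral.* Split (7) according to the set $I=\{i:|\omega_i|>d^{1/4}\}$, and drop all pairs that meet $I$. Each row in $I$ contributes a factor
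$$\epsilon_d=\int_{|\omega_i|>d^{1/4}}e^{-\tau^2|\omega_i|^2/2}\,d\omega_i=o(1).$$
For the remaining pairs, the argument of the cosine is $O(d^{-1/4})$. So the integral over the other rows is at most the Gaussian integral whose exponent is $-\frac12$ times
$$\tau^2\sum_{i\notin I}|\omega_i|^2+\frac{1-o(1)}n\sum_{i<j;\ i,j\notin I}\phi_{ij}(\omega)^2 .$$

This quadratic form has spectrum in $[\tau^2,O(1)]$. Up to a term of rank at most $T^2$ and a term of operator norm $o(1)$, it is block diagonal with blocks $G_I+\tau^2I$, where
$$G_I=\frac1n\sum_{j\notin I}V_jV_j^\top=G+O(|I|/n).$$
Its Gaussian integral is therefore at most
$$(2\pi)^{nT/2}\det(G+\tau^2I)^{-n/2}e^{o(n)+O(|I|)}.$$
Summing over $I$ costs a factor $(1+O(\epsilon_d))^n=e^{o(n)}$. Comparison with (6) proves the lemma. ∎

*Proof of Proposition 1.* Fix $Y$ and $X$. A value $r=(r_1,\dots,r_T)$ of the products determines $U=(u_1,\dots,u_T)$. Let $\varphi$ be the density of $\tau\Xi$. Restricted to $\mathcal G$, the products have density $\mathbb E[1_{\mathcal G}\,\varphi(r-SU)]$ at $r$. In the Gaussian model they have density $p^\circ_U(r)$. Adaptivity enters only through the value of $U$.

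Fix $\eta>0$. By Lemma 2, after discarding a negligible event, we may assume that $U$ and $r$ have bounded norms and lie within $\eta$ of $U'=[U]_M$ and $r'=[r]_M$, for some $M$. The $O(\cdot)$ constants below do not depend on $\eta$ or $M$.

On $\mathcal G$, the matrices $r-SU$ and $r'-\Lambda\bar A\Lambda U'$ have bounded norms and differ by $O(\eta)$. With Lemma 3, this gives
$$\mathbb E[1_{\mathcal G}\,\varphi(r-SU)]\le e^{O(\eta n)}p_{U'}(r')\le e^{O(\eta n)+o(n)}p^\circ_{U'}(r').$$

The same comparison applies in the Gaussian model on $\{\|N\|_{\rm op}\le K\}$. Moreover $p^\circ_{U'}(r')\ge e^{-O(n)}$ and $\varphi\le e^{O(n)}$. So for a large constant $K$, the event $\{\|N\|_{\rm op}>K\}$ contributes at most half of $p^\circ_{U'}(r')$. Hence $p^\circ_{U'}(r')\le2e^{O(\eta n)}p^\circ_U(r)$.

The ratio of the two densities of the products is thus at most $e^{O(\eta n)+o(n)}$. If the event has probability at most $e^{-cn}$ in the Gaussian model, take $\eta$ small in terms of $c$ and integrate. ∎

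### A.3. Proof of Theorem 1, part 1

We first show that accuracy above $a_k+\varepsilon$ is negligible in the Gaussian model. We write $\approx$ when, for every fixed $\eta>0$, the difference exceeds $\eta$ only on a negligible event.

**Removing the matrix.** Apply Gram–Schmidt to $\Lambda u_1,\Lambda u_2,\dots$ to get orthonormal vectors $v_t$. Set $v_t=0$ when no new direction appears. Define
$$\hat m_t=(Y-\mathbf 1\pi^\top)^\top v_t/n,\qquad z_t=YB\hat m_t+g_t,$$
where the $g_t\in\mathbb R^n$ are independent standard Gaussian vectors.

Condition on $Y$, $X$, the noise, and $Nv_1,\dots,Nv_{t-1}$. On the orthogonal complement of $v_1,\dots,v_{t-1}$, the compression of $N$ is distributed as that of an independent copy. Using also $B\pi=0$ and the symmetry of $A^\circ$, we may generate, for $v_t\ne0$,
$$A^\circ v_t=z_t+\frac{\zeta_t}{\sqrt n}v_t+\sum_{s<t}\big(\langle A^\circ v_s,v_t\rangle-\langle z_t,v_s\rangle\big)v_s.\tag{8}$$
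Here the $\zeta_t$ are independent standard Gaussian scalars.

So the whole run is a function of $X$ and the $z_t$, $\zeta_t$, $\xi_t$. By (8) and condition 2,
$$v_1,\dots,v_{t+1}\in\operatorname{span}\big(\mathbf 1,\ \text{the states so far},\ z_1,\dots,z_t,\ \xi_1,\dots,\xi_t\big).\tag{9}$$

**Freezing the overlaps.** For a deterministic array $m=(m_1,\dots,m_T)$, let $\Pr_m$ be the law of the same run with $z_t=YBm_t+g_t$. The $\hat m_t$ are still computed from the $v_t$. Under $\Pr_m$ the rows of $(Y,X,z,\xi)$ are i.i.d., and $z_1,\dots,z_t$ give each node an observation of strength
$$\Gamma(t)=B\sum_{s\le t}m_sm_s^\top B .$$

We claim that, for every $m$, there is $\rho>0$ such that
$$\mathcal E_{m,\rho}=\{\text{accuracy}>a_k+\varepsilon,\ |\hat m-m|<\rho\}$$
is negligible under $\Pr_m$. Consider the inequalities
$$\Gamma(t+1)\preceq\Psi\big(\Gamma(t_0),\Gamma(t)\big)\quad\text{for }t_0=(j-1)w\le t<jw,\ \ 1\le j\le k.\tag{10}$$

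*Case 1: all of (10) hold.* If $\Gamma(t_0)\preceq\Gamma_{j-1}$ and $\Gamma(t)\preceq\Gamma_j$, monotonicity gives $\Gamma(t+1)\preceq\Psi(\Gamma_{j-1},\Gamma_j)=\Gamma_j$. By induction $\Gamma(T)\preceq\Gamma_k$.

Given $(X,z,\zeta,\xi)$, the prediction is fixed and the labels are independent. The conditional mean of the accuracy is at most the average over nodes of the largest posterior probability. This is an average of bounded i.i.d. variables with mean $\operatorname{acc}(\Gamma(T))\le a_k$. Two applications of Hoeffding's inequality prove the claim.

*Case 2: (10) fails at some $t$.* Let $\mathcal O$ be generated by $X$ and by $z_s,\zeta_s,\xi_s$ for $s\le t_0$. The states of the first $j$ stages are $\mathcal O$-measurable. Put $\hat Y=\mathbb E_m[Y\mid\mathcal O]$.

Let $F$ be an $\mathcal O$-measurable orthonormal basis of the span of $\mathbf 1$, these states, the columns of $\hat Y$, and $z_s,\xi_s$ for $s\le t_0$. It has a bounded number of columns. Let $Z$ have the columns
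$$(Y-\hat Y)Bm_s+g_s\quad\text{and}\quad\xi_s,\qquad t_0<s\le t .$$
By (9), the vectors $v_1,\dots,v_{t+1}$ lie in the span of $F$ and $Z$.

Given $\mathcal O$, the rows of $(Y-\hat Y,Z)$ are independent, centered and uniformly sub-Gaussian. So the inner products of its columns with those of $F$ are $\approx0$. Unconditionally its rows are i.i.d., so its Gram matrix is $\approx$ its expectation. The expected Gram matrix of $Z$ is at least $I$, and that of $Y-\hat Y$ is $E(\Gamma(t_0))$.

It follows that, after projecting $Y-\mathbf 1\pi^\top$ onto the span of $F$ and $Z$, the residual has Gram matrix $\approx R(E(\Gamma(t_0)),\Gamma(t)-\Gamma(t_0))$. The Gram matrix of $Y-\mathbf 1\pi^\top$ is $\approx C$. By Bessel's inequality, for every $\eta>0$, outside a negligible event,
$$B\sum_{s\le t+1}\hat m_s\hat m_s^\top B\preceq\Psi\big(\Gamma(t_0),\Gamma(t)\big)+\eta I .$$
For small $\eta$ and $\rho$ this is incompatible with $|\hat m-m|<\rho$. The claim follows.

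**Conclusion.** Decreasing $\rho$ only shrinks $\mathcal E_{m,\rho}$. Apply (5), with unit variance, to the vectors $z_t$. It shows that $\mathcal E_{m,\rho}$ is negligible in the Gaussian model for some $\rho=\rho(m)>0$. The array $\hat m$ lies in a fixed compact set, which finitely many of these balls cover. So accuracy above $a_k+\varepsilon$ is negligible in the Gaussian model. By Proposition 1 it is negligible in the graph model.

The sequence of networks was arbitrary. Choose one that comes within a factor of two of the largest probability of this event intersected with $\mathcal G$. We obtain $c>0$ such that, for large $n$, this probability is at most $e^{-2cn}$ for every network. A union bound over $e^{cn}$ networks finishes the proof. ∎

### A.4. Proof of Theorem 1, part 2

We first work with a single node. A *scheme* is a finite sequence of Lipschitz functions $f_t(x,z_1,\dots,z_{t-1})$ that are centered and orthonormal in $L^2$, where
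$$m_t=\mathbb E[e_yf_t],\qquad z_t=e_y^\top Bm_t+g_t,$$
and the $g_t$ are independent standard Gaussian scalars. Its strength is $B\sum_tm_tm_t^\top B\preceq BCB$.

A scheme has *$k$ stages* if its indices split into $k$ consecutive groups with the following property. Each $f_t$ is a linear combination of $z_1,\dots,z_{t-1}$ and of Lipschitz functions of $x$ and the $z_s$ of earlier groups. Such a scheme defines the iteration
$$u_t=f_t(X,\hat z_1,\dots,\hat z_{t-1}),\qquad\hat z_t=r_t-\sum_{s<t}\mathbb E[g_sf_t]\,u_s,\tag{11}$$
with $f_t$ applied row by row. After padding with zero vectors, this is a $k$-stage network of fixed size.

**Lemma 4.** *Let $\psi$ be a product of two Lipschitz functions. In the graph model with $\tau=0$, the average of $\psi(y_i,x_i,\hat z(i))$ over the nodes converges in probability to $\mathbb E\psi(y,x,z)$. For $0<\tau\le1$, it is within $O(\tau)$ of this value with high probability.*

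*Proof.* Start with the Gaussian model and $\tau=0$, and use (8). Put $z_t^\circ=YBm_t+g_t$, so that the rows of $(Y,X,z^\circ)$ are i.i.d. Averages of products of two Lipschitz functions of these rows are $\approx$ their means, by Bernstein's inequality.

We show by induction that $v_t\approx u_t$, that $\hat z_t\approx z^\circ_t$, and that
$$A^\circ v_t\approx z_t^\circ+\sum_{s<t}\mathbb E[g_sf_t]\,v_s.\tag{12}$$
The hypothesis gives $u_t\approx f_t(X,z^\circ_1,\dots,z^\circ_{t-1})$. Since the $f_s$ are centered and orthonormal, $v_t\approx\Lambda u_t\approx u_t$ and $\hat m_t\approx m_t$. For $s<t$,
$$\langle A^\circ v_s,v_t\rangle\approx m_t^\top Bm_s+\mathbb E[g_sf_t],\qquad\langle z_t,v_s\rangle\approx m_s^\top Bm_t .$$
Now (8) gives (12). The right side of (12) has mean $\approx0$, so $r_t\approx A^\circ v_t$. Hence $\hat z_t\approx z_t^\circ$.

In both models the operator is bounded outside a negligible event, and the maps are Lipschitz. So noise of size $\tau$ changes the average of $\psi$ by $O(\tau)$. Proposition 1 transfers the statement with $\tau>0$ to the graph. Letting $\tau\to0$ gives the statement with $\tau=0$. ∎

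Let $\mathcal A_j$ be the closure of the set of strengths of $j$-stage schemes. It is compact. We show by induction that it contains a matrix $\succeq\Gamma_j$. This is clear for $j=0$.

Take a $(j-1)$-stage scheme of strength $\Gamma^\circ$. Let $\tilde p$ be a Lipschitz function that approximates its posterior vector in $L^2$. Let $\tilde E$ be the second-moment matrix of $e_y-\tilde p$. We can make $\tilde E$ arbitrarily close to $E(\Gamma^\circ)$.

Stage $j$ consists of *sweeps*. A sweep extends the list of functions by Gram–Schmidt until its span, with the constants, contains the coordinates of $\tilde p$ and all the $z_s$ that existed before the sweep. Let $\Gamma^{(l)}$ be the strength after $l$ sweeps.

After sweep $l+1$, the span contains the estimate that corrects $\tilde p$ linearly using the observations from the first $l$ sweeps. Their noise is independent of $e_y-\tilde p$, so this estimate has error matrix $R(\tilde E,\Gamma^{(l)}-\Gamma^\circ)$. The orthogonal projection of $e_y$ onto the span has error matrix $C-\sum_tm_tm_t^\top$, which is no larger. Hence
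$$\Gamma^{(l+1)}\succeq B\big(C-R(\tilde E,\Gamma^{(l)}-\Gamma^\circ)\big)B .$$

Let $\Gamma^\circ$ tend to a matrix $\succeq\Gamma_{j-1}$, let $\tilde E-E(\Gamma^\circ)\to0$, and pass to a subsequence. The limiting matrices lie in $\mathcal A_j$ and satisfy $\Gamma^{(l+1)}\succeq\Psi(\Gamma_{j-1},\Gamma^{(l)})$. So they dominate the iterates that define $\Gamma_j$. Letting $l\to\infty$ completes the induction.

Choose a $k$-stage scheme whose Bayes accuracy exceeds $a_k-\varepsilon/3$. The *margin* of a score vector $b$ is
$$\min\{1,\ \sigma(b_y-\max_{j\ne y}b_j)\}.$$
It is Lipschitz, and its average is a lower bound on the accuracy. Approximate the one-hot Bayes prediction in $L^2$ by a Lipschitz score function, so that the expected margin exceeds $a_k-2\varepsilon/3$. Lemma 4 finishes the proof. ∎

### A.5. Proof of Theorem 2

Take $k$ large. By Section A.4, there is a network (11) with $\tau=0$ whose limiting average margin exceeds $a_\infty-\varepsilon/2$. Let $T$ be its number of products. We convert it to a GCNII in three steps.

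**Step 1: one hidden layer per map.** Put
$$S'=\sqrt d\,(\tilde P-\tilde P^2)=S-JS-SJ-S^2/\sqrt d .$$
It is bounded on $\mathcal G$. The means of $u_t$ and $Su_t$ tend to zero, so replacing $S$ by $S'$ changes every vector by $o(1)$. The network now has the form
$$r_t=S'F_t(X,r_1,\dots,r_{t-1}),$$
with scores $F_{T+1}(X,r_1,\dots,r_T)$, where all $F_t$ are node-wise and Lipschitz.

ReLU networks with one hidden layer approximate every function in $L^2$ of a finite measure on Euclidean space (Hornik, 1991, Theorem 1, applied to a bounded difference of two ReLUs). Replace $F_{T+1},F_T,\dots,F_1$, in this order, by such networks.

When $F_t$ is replaced, its inputs are still the original ones. By Lemma 4, the empirical error converges to the $L^2$ error under the limiting law. We choose this error small relative to the Lipschitz constant of the later computation, which is already fixed. Finally we clip $X$ at a large level. The total loss of margin can be kept below $\varepsilon/4$.

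**Step 2: recomputation.** Let $G^{(0)}$ consist of a column of ones and the clipped features, rescaled to $[0,1]$. We compute the network in the form
$$G^{(1)}=\sigma(G^{(0)}V_0),\qquad G^{(\ell+1)}=\sigma\big(\tilde PG^{(\ell)}U_\ell+G^{(0)}V_\ell\big).\tag{13}$$
Layer $2t-1$ introduces the hidden units of $F_t$. Layer $2t$ introduces the two units $\sigma(\pm\tilde PF_t)$.

Once both groups are present in $G^{(\ell)}$, the vectors $\tilde PF_t$ and $\tilde P^2F_t$ are linear in $\tilde PG^{(\ell)}$, and so is $r_t$. Thus every unit is a ReLU of a linear function of $G^{(0)}$ and of $\tilde P$ applied to units introduced before it. We recompute it by the same formula in every later layer. The scores are linear in the last layer, in which we include a constant unit.

**Step 3: small weights.** Use one bias channel, one input block, and one block for each layer of (13). Set
$$H^{(0)}=[\mathbf 1,\ c_0G^{(0)},\ 0,\dots,0],\qquad Z^{(\ell)}=(1-\alpha)\tilde PH^{(\ell)}+\alpha H^{(0)}.$$

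In every $W^{(\ell)}$, put weight $-\delta'$ from the bias channel to each input channel. Take $c_0\le\delta'\min_\ell\beta_\ell$, with the minimum over the layers used. By induction, each input channel of $Z^{(\ell)}$ is at most $c_0$ times its bias channel, so the ReLU sets the input block to zero. Hence, for $\ell\ge1$, the input block of $Z^{(\ell)}$ is exactly $\alpha c_0G^{(0)}$.

For $\ell\ge1$, the only other nonzero weights of $W^{(\ell)}$ lead into block $\ell$. They are
$$\frac{c_\ell V_{\ell-1}}{\beta_\ell\,\alpha\,c_0}\ \text{ from the input block},\qquad\frac{c_\ell U_{\ell-1}}{\beta_\ell(1-\alpha)c_{\ell-1}}\ \text{ from block }\ell-1\text{ if }\ell\ge2 .$$
Block $\ell$ is zero until this layer, so the identity mapping adds nothing to it. By homogeneity of ReLU, block $\ell$ of $H^{(\ell+1)}$ equals $c_\ell G^{(\ell)}$.

Choose $\delta',c_0,c_1,\dots>0$ successively small, so that $\|W^{(\ell)}\|_{\rm op}\le\delta$ for all $\ell$. The classifier reads the last block. ∎

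### A.6. Proofs of the corollaries

*Proof of Corollary 1.* We have $s_{k+1}\ge\mu+\kappa q(1-\operatorname{mmse}(s_k))$. In particular $s_1>s_0$.

Suppose $s_k>s_{k-1}$. The partly linear estimate behind (2) is then unbounded, while the posterior mean is bounded. The two differ, so
$$\operatorname{mmse}(s_k)<\Big(\frac1{\operatorname{mmse}(s_{k-1})}+\frac{s_k-s_{k-1}}q\Big)^{-1}.$$
By (4), $s_{k+1}>s_k$. Since $a(s)$ is strictly increasing, the first claim follows.

For $q=2$ we have $\operatorname{mmse}=\mathbb EV$ and $\operatorname{mmse}'=-\frac12\mathbb EV^2$ (Guo et al., 2011). The map $s\mapsto\mu+2\kappa(1-\operatorname{mmse}(s))$ lies above the diagonal at each $s_k$ and meets it at $s_\infty$. So its slope $\kappa\mathbb EV^2$ there is at most $1$. Since $V$ is not constant, $\kappa(\mathbb EV)^2<1$. Linearizing (4) at $s_\infty$ gives
$$\big(1-\kappa(\mathbb EV)^2+o(1)\big)(s_\infty-s_{k+1})=\big(\kappa\operatorname{Var}(V)+o(1)\big)(s_\infty-s_k).$$
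The second claim follows because $a'(s_\infty)>0$. ∎

*Proof of Corollary 2.* Let $h(s)=s-\kappa q(1-\operatorname{mmse}(s))$, so that $h(s_\infty)=\mu$. For $q>1/\varepsilon$, define $s'<s''$ by $a(s')=\varepsilon$ and $a(s'')=1-\varepsilon$.

A union bound gives $s''\le4\log(q/\varepsilon)$. Since $\mathbb E|p|^2\ge a(s)^2$, on $[s',s'']$ we have
$$h(s)\le4\log(q/\varepsilon)-\kappa(q\varepsilon^2-1),$$
which is negative for large $q$. Expanding the posterior at zero gives $h(s)=(1-\kappa)s+o(s)$. So $h$ has a positive maximum $\mu_c$ on $[0,s'']$, attained at some $s_c\in(0,s')$. For $\mu=\mu_c+\eta$ we get $s_\infty>s''$, and hence $a_\infty\ge1-\varepsilon$.

Now let $s_k\le s\le s'$, and put
$$s^+=s+\frac{\mu-h(s)}{1-\kappa}.$$
With $(s,s^+)$ in place of $(s_k,s_{k+1})$, the right side of (4) is at most
$$\mu+\kappa q(1-\operatorname{mmse}(s))+\kappa(s^+-s)=s^+ .$$
By monotonicity of $\Psi$, all the iterates that define $s_{k+1}$ stay at most $s^+$. So $s_{k+1}\le s^+$.

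The function $h$ is smooth near $s_c$, and $h'(s_c)=0$. Thus $s^+\le s+K\eta$ for $s\in[s_c,s_c+\sqrt\eta]$, with $K$ independent of $\eta$. Also $\mu_c=h(s_c)<s_c$, so $s_0\le s_c$ for small $\eta$. By induction,
$$s_k\le s_c+Kk\eta\le s_c+\sqrt\eta<s'\qquad\text{for all }k\le\eta^{-1/2}/K .$$
For these $k$ we have $a_k\le\varepsilon$. ∎
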